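# HOW FAR A PRIMAL-DUAL IPM FOR SDO WITH AN AVERAGED BARRIER TERM CAN STRAY FROM THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the interior-point method (IPM) of Guemmaz, Djeffal and Bounibane for semidefinite optimization (SDO), whose kernel function averages $s$ barrier terms of degrees $q,2q,\dots,sq$. Its analysis asserts that the default step decreases the proximity $\Phi$, so that $\Phi=O(n)$ in a large-update method. We disprove this and find the true order of the logarithm of the largest value of $\Phi$. Fix $q>1$, take update parameter $1/2$ and threshold $n/40$, and let $s$ be large with $sq\le\log n$. Then $\Phi$ reaches $ne^{\Omega(s^2)}$ on some problem with an admissible non-central starting point, and it never exceeds $n^{O(1)}e^{O(s^2)}$. For the parameters that give the best iteration bound, the worst case is $n^{\Theta(\log n)}$. We also prove that the order of the published iteration bound remains valid for starting points on the central path.

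## 1. INTRODUCTION

Primal-dual IPMs with the scaling of Nesterov and Todd [13] are a standard tool for SDO. Peng, Roos and Terlaky [14] and Bai, El Ghami and Roos [4] improved the complexity of large-update methods by replacing the logarithmic barrier with steeper kernel functions; see also [10]. These analyses rest on a default step size that decreases the proximity function $\Phi$. This gives the iteration bound, and it also confines the iterates to a level set $\Phi=O(n)$.

Guemmaz, Djeffal and Bounibane [11] use the kernel function

$$\psi(t)=\frac{t^2-1}{2}-\frac{\log t}{2}+\frac1{2s}\sum_{j=1}^s\frac{t^{1-jq}-1}{jq-1},\qquad q>1,\ s\in\mathbb N\setminus\{0\}.\tag{1.1}$$

The case $s=1$ comes from [7], and another multi-parameter kernel appears in [8]. Throughout, we write $p=sq$ and $L=\log n$. The large-update bound of [11] is $O(pn^{(p+1)/2p}\log(n/\varepsilon))$, which is smallest when $p$ is of order $L$.

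The step size in [11] is derived from inequality (3.6) of that paper. Its proof bounds the mean of $t^{-q},\dots,t^{-sq}$ from below by $t^{-sq}$ for $t\le1$, whereas the reverse inequality holds. Far from the central path, the resulting step is therefore longer than the usual default step by a factor of order $s$. We ask what the best true bound on $\Phi$ is for this longer step.

Fix $q>1$ and $\theta_0<1$. Let $\theta\le\theta_0$ be the update parameter and $\tau$ the threshold. Let $\Phi^*$ be the supremum of $\Phi$ over all runs on problems of order $n$. Suppose that

$$\tau\le\theta^2n/10\qquad\text{and}\qquad\tau(1-\theta)^{p/2}\ge n^{3/5}.\tag{1.2}$$

For large $n$ this holds, for example, when $\theta=1/2$, $\tau=n/40$ and $p\le L$. We prove that, for large $n$ and a constant $c>0$,

$$\log\Phi^*=\Theta\big(L+\min(p,L)^2\big)\qquad\text{whenever }p\le cL^{3/2}.$$

In contrast, $\Phi^*=n^{O(1)}$ when $p$ lies between a large multiple of $L^{3/2}$ and $n$, for every $1\le\tau\le n$. The lower bound refutes Lemma 4.9 of [11]. It does not refute the iteration bound, whose order we recover for central starting points by another argument.

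The known lower bounds for IPMs, such as [15, 2, 3], count the iterations of methods that are kept in a neighborhood or made to decrease a potential. We know of no earlier estimate of how far a kernel-based method strays when descent fails.

Our proofs borrow from the *cup game*. One player distributes a unit of water among $N$ cups, the other drains the fullest cup, and the worst level reached is $\Theta(\log N)$ [9, 1, 5]. The harmonic filling strategy and the invariants for the $k$ fullest cups come from that literature. Choosing the data after the iterates follows the resisting-oracle idea of [12]. The new points are the number of eigenvalues that can act as cups and the exact realization of the game by one SDO problem.

Section 2 recalls the algorithm, and Section 3 studies the kernel function and one step. Section 4 proves the upper bounds. Section 5 constructs the examples, and Section 6 concludes.

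## 2. STATEMENT OF THE PROBLEM

We consider the pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\},\qquad\max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices are real symmetric of order $n$, and the $A_i$ are linearly independent. Matrix norms are Frobenius norms unless stated otherwise.

### 2.1. The search direction

For $X,S\succ0$, let $P\succ0$ satisfy $PSP=X$, and put $D=P^{1/2}$. Define

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\,\Delta S\,D}{\sqrt\mu}.$$

The search direction is the unique solution of

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad\sum_i\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V).\tag{2.1}$$

In particular $D_X\bullet D_S=0$. With $v_1\le\dots\le v_n$ the eigenvalues of $V$, put $\Phi=\sum_i\psi(v_i)$ and $\delta=\frac12\|\psi'(V)\|$. We write $\Phi^+$ and $\delta_+$ for the same quantities formed from the eigenvalues greater than 1 only.

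### 2.2. The algorithm

A strictly feasible starting point is *admissible* if $\Phi\le\tau$ for $\mu^0=X^0\bullet S^0/n$, where $\tau\ge1$. While $n\mu>\varepsilon$, the algorithm replaces $\mu$ by $(1-\theta)\mu$ and then takes steps along (2.1) until $\Phi\le\tau$. The default step size (4.2) of [11] is

$$\alpha=\frac{2s}{2s+sz^{2/p}+q\sum_{j=1}^sjz^{(jq+1)/p}}=\frac1{\psi''(r)},\qquad z=4\delta+2,\quad r=z^{-1/p}.\tag{2.2}$$

All constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $q$ and $\theta_0$.

## 3. THE PROPERTIES OF THE KERNEL FUNCTION AND OF THE STEP

We have

$$\psi'(t)=t-\frac1{2t}-\frac1{2s}\sum_{j=1}^st^{-jq},\qquad\psi''(t)=1+\frac1{2t^2}+\frac q{2s}\sum_{j=1}^sjt^{-jq-1}.$$

Thus $\psi''$ is decreasing, $\psi''>1$ and $\psi''(1)\le2p$. Also $\psi'(t)/t$ is increasing, and $t|\psi'(t)|$ is decreasing on $(0,1]$.

**Lemma 3.1.** *For $t>0$ we have $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$. For $t\ge1$ we have $\psi'(t)\le t$, $\psi(t)\le\frac12(t^2-1)$ and $\psi'(t)^2\le4p\psi(t)$. For $t\le1$ and $u=t^{-p}$,*

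$$|\psi'(t)|\le u\le\min(s,1+\log u)\,(2|\psi'(t)|+1),\tag{3.1}$$

$$\frac{t^{1-p}-1}{2sp}-\frac12\le\psi(t)\le\min\Big(u,\frac{t^{1-p}}{p-1}\Big).\tag{3.2}$$

*Proof.* For $t\le1$ we have $2|\psi'(t)|+1\ge\frac1s\sum_ju^{j/s}$. This mean is at least $u/s$. It is also at least $\int_0^1u^xdx\ge u/(1+\log u)$. The lower bound in (3.2) keeps only the term $j=s$ of the barrier in (1.1). The other bounds follow from the formulas for $\psi'$ and $\psi''$, directly or by integration from 1. ∎

For a step from $V$ with $\delta>0$, define

$$h(t)=-\frac\alpha2\psi'(t),\quad h_i=h(v_i),\quad\ell=\alpha\delta,\quad\kappa=\frac\ell{\min(1,v_1)},\quad\Lambda=-\frac p2\log(1-\kappa^2).$$

Note that $\sum_ih_i^2=\ell^2$.

**Lemma 3.2.**

(i) *$\ell\le\min(r/2,\,r(1-r))$ and $\kappa\le1.45\,\ell/r<3/4$.*

(ii) *$\alpha\ge1/(2pz^{1+1/p})$. If $z\ge4$, then $\ell\ge r(1-r)/(4(q+3))$.*

(iii) *$v_i+h_i$ lies between $v_i$ and 1, and $v_i^2+2v_ih_i$ lies between $v_i^2$ and 1.*

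(iv) *$e^{\Lambda/p}\le1+\kappa/\sqrt2$, $\ \Lambda\le0.8\log z$, and $\Lambda\le p\kappa^2\le\min(p,\,3(\log z)^2/p)$.*

(v) *If $I=\{1,\dots,j\}$ and $v_j<1$, then $\sum_Ih_i/v_i\ge(\kappa/\ell)\big(\sum_Ih_i^2\big)^{1/2}$.*

*Proof.* (i) The term $j=s$ gives $\psi''(r)\ge qz/(2r)$, so $\ell\le r/2$. By convexity of $x\mapsto z^x$,

$$(1-r^q)\sum_{j=1}^sjr^{-jq}=sz-\sum_{j=0}^{s-1}z^{j/s}\ge\frac{s(z-1)}2.$$

Since $1-r^q\le q(1-r)$, we get $\psi''(r)\ge(z-1)/(4r(1-r))$. Hence $\ell\le r(1-r)$. By (3.1), $\min(1,v_1)\ge(sz)^{-1/p}\ge r/1.45$, because $s^{1/s}\le3^{1/3}$.

(ii) The first bound follows by estimating each power of $z$ in (2.2) by $z^{1+1/p}$. For the second, use $\delta\ge z/8$ and

$$\psi''(r)\le\frac{3z}{2r}+\frac q{2r}\sum_jr^{-jq}\le\frac{(q+3)z}{2r(1-r)}.$$

(iii) If $v_i\ge r$, then $|\psi'(v_i)|\le\psi''(r)|v_i-1|$, so $2|h_i|\le|v_i-1|$. If $v_i<r$, then $0\le h_i\le\ell\le1-r$. Both claims follow, using $v_i^2+2v_ih_i\le(v_i+h_i)^2$ when $v_i<1$.

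(iv) By convexity, checking the endpoint $\kappa=3/4$ gives $(1-\kappa^2)^{-1/2}\le1+\kappa/\sqrt2$ and $\Lambda/p\le\min(\kappa^2,\,0.5512\kappa)$. By (i), $\kappa\le1.45(1-r)\le1.45(\log z)/p$.

(v) For $i\in I$ we have $h_iv_i\le h_1v_1$, so $h_i/v_i\ge h_i^2/(h_1v_1)$. Sum over $I$ and use $h_1\le(\sum_Ih_i^2)^{1/2}$. ∎

We call $f_i=p\max(0,-\log v_i)$ the *fill* of the $i$-th eigenvalue. Put $f_{n+1}=0$, $u_i=e^{f_i}$ and $F_k(V)=f_1+\dots+f_k$.

**Lemma 3.3.** *The step keeps $X$ and $S$ positive definite. If $V_+$ is the new scaled matrix and $M=V+h(V)$, then*

$$F_k(V_+)\le F_k(M)+\Lambda\quad(1\le k\le n),\qquad\Phi^+(V_+)\le\Phi^+(V)-\alpha\delta_+^2.$$

*Proof.* Put $W=\frac\alpha2(D_X-D_S)$. Orthogonality gives $\|W\|=\ell$, and $\lambda_{\min}(M)\ge\min(1,v_1)>\ell$. So the new scaled primal and dual matrices $M\pm W$ are positive definite.

The matrix $V_+^2$ is similar to $(M+W)(M-W)$, whose symmetric part is $M^2-W^2\succ0$. Ky Fan's theorem [6, Section III.5] states that the real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its Hermitian part. Both $F_k$ and $\Phi^+$ are symmetric convex functions of the squared eigenvalues. It therefore suffices to bound them at $(M^2-W^2)^{1/2}$.

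Each eigenvalue of $M^2-W^2$ is at most the corresponding eigenvalue of $M^2$. The ratio of the two determinants is

$$\det(I-M^{-1}W^2M^{-1})\ge1-\|WM^{-1}\|^2\ge1-\kappa^2.$$

This proves the first inequality and gives $\Phi^+(V_+)\le\Phi^+(M)$. If $v_i>1$, then $\psi'(v_i+h_i)\ge\psi'(v_i)/2$, because $\alpha\psi''(1)\le1$. Hence $\psi(v_i+h_i)\le\psi(v_i)-\alpha\psi'(v_i)^2/4$. Summing gives the second inequality. ∎

So a step first drains the eigenvalues, which is the passage from $V$ to $M$. It then adds at most $\Lambda$ to each $F_k$.

## 4. COMPLEXITY ANALYSIS

In Subsections 4.1 and 4.2 we assume $\theta\le\theta_0$ and $1\le\tau\le n$. By Lemma 3.1, $\Phi^+=O(n)$ after each update of $\mu$. By Lemma 3.3 this persists during the inner loop. Hence $\delta_+^2=O(n)$ throughout.

### 4.1. Steps that increase the fill

Put $a=q/(q+1)\in(\frac12,1)$.

**Lemma 4.1.** *Suppose that $F_k(V_+)>F_k(V)$, and let $\varphi=1+f_1$. Then, at $V$,*

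$$z^2\lesssim ke^{2\Lambda}u_{k+1}^2+\sum_{i=k+1}^nu_i^2+n,\tag{4.1}$$

$$u_j\le2\varphi e^{2\Lambda}\max(1,zj^{-a})\qquad(1\le j\le k).\tag{4.2}$$

*Proof.* By Lemma 3.3, $F_k(M)>F_k(V)-\Lambda$. In passing from $V$ to $M$, an eigenvalue $v_i<1$ loses fill $t_i=p\log(1+h_i/v_i)$. The other eigenvalues keep fill 0.

Let $I=\{i\le k:f_i\ge f_{k+1}+\Lambda\}$. If we subtract only $\min(t_i,\Lambda)$ from $f_i$ for $i\in I$, the first $k$ entries remain the $k$ largest. Therefore $\sum_I\min(t_i,\Lambda)<\Lambda$, and so $\sum_It_i<\Lambda$. By Lemma 3.2(iv),

$$\sum_Ih_i/v_i\le e^{\Lambda/p}-1\le\kappa/\sqrt2.\tag{4.3}$$

Lemma 3.2(v) now gives $\sum_Ih_i^2\le\ell^2/2$. Thus $2\delta^2\le\sum_{i\notin I}\psi'(v_i)^2$, and (4.1) follows from (3.1).

Next we claim that

$$v_1\le t<1\ \text{ and }\ h(t)/t\le\kappa/j\quad\Longrightarrow\quad t^{-p}\le2\varphi\max(1,zj^{-a}).\tag{4.4}$$

Let $u=t^{-p}$; we may assume $u\ge2\varphi$. By (3.1), $|\psi'(t)|\ge u/(4\varphi)$ and $u_1\le\varphi z$. Hence

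$$\frac1j\ge\frac{h(t)}{\kappa t}=\frac{|\psi'(t)|}{2\delta}\Big(\frac u{u_1}\Big)^{1/p}\ge\Big(\frac u{2\varphi z}\Big)^{1+1/p}.$$

Since $p/(p+1)\ge a$, this proves (4.4). As $h(t)/t$ is decreasing, (4.3) and (4.4) give (4.2) for $j\in I$.

The remaining $j\le k$ satisfy $u_j\le e^\Lambda u_k$. So it suffices to show $u_k\le2\varphi e^\Lambda\max(1,zk^{-a})$. This is clear if $f_k\le\Lambda$. Otherwise, let $t<1$ have fill $f_k-\Lambda/k$.

If $p\log(1+h(t)/t)\ge\Lambda/k$, then every $v_i+h_i$ has fill at most $\max(f_i,f_k)-\Lambda/k$. This gives $F_k(M)\le F_k(V)-\Lambda$, a contradiction. Therefore $h(t)/t\le e^{\Lambda/(pk)}-1\le\kappa/k$, and (4.4) applies with $j=k$. ∎

### 4.2. A bound on the proximity

From now on, put $\sigma=\min(p,L^2/p)$.

**Theorem 4.2.** *Let $n$ be large, $\theta\le\theta_0$, $1\le\tau\le n$ and $p\le n$. On every problem and from every admissible starting point, all iterates satisfy*

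$$\Phi\le\exp\big(O(L+\min(p,L)^2)\big).$$

*Moreover, there is a constant $c_1$ such that $\Phi\le n^{O(1)}$ whenever $p\ge c_1L^{3/2}$.*

*Proof.* Fix an inner loop and put $\bar\sigma=\sigma+\sqrt L$. Before the update of $\mu$ we have $\Phi\le n$, so (3.2) gives $u_1\le(4n^3)^{q/(q-1)}$. The update does not increase $u_1$. Choose $\Gamma=n^{O(1)}$ with $\Gamma\ge n^2$ such that $u_1\le\Gamma/n$ at the start of the loop.

*Step 1: large $k$.* We show that, for some integer $k_0$ with $2\le k_0\le e^{O(\bar\sigma)}$, the inequalities

$$F_k/k\le\log(\Gamma k^{-a})\qquad(k_0\le k\le n)\tag{4.5}$$

hold throughout the loop. They hold at its start. Suppose that they hold before a step that increases one such $F_k$.

Then $u_i\le\Gamma i^{-a}$ for $k\le i\le n$, and (4.1) gives

$$z\lesssim e^\Lambda\Gamma k^{1/2-a}.$$

Since $\Lambda\le0.8\log z$, it follows that $\log z=O(L)$. Hence $\Lambda=O(\sigma)$ by Lemma 3.2(iv), and $\varphi=O(L)$ because $u_1\le\varphi z$.

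Take the geometric mean in (4.2), using $k!\ge(k/e)^k$ and $\Gamma k^{1/2-2a}\ge1$. As the step adds at most $\Lambda$ to $F_k$, we get

$$\exp\big(F_k(V_+)/k\big)\lesssim\varphi e^{4\Lambda}k^{1/2-a}\cdot\Gamma k^{-a}.$$

Since $a>1/2$, the inequality (4.5) is preserved for a suitable $k_0=e^{O(\bar\sigma)}$.

*Step 2: small $k$.* Suppose that $\Lambda+\log\varphi\le\bar\Lambda$ at all steps under consideration. The number $\bar\Lambda$ is chosen in Step 3. Put $k_1=\min(k_0,n+1)$.

If a step increases $F_k$ with $k<k_1$, then (4.1) and (4.5) give $z\lesssim\sqrt{k_0}\,e^\Lambda u_{k+1}+\Gamma$. Since $u_1\le\varphi z$,

$$f_1\le\max(f_{k+1},\log\Gamma)+\Delta\tag{4.6}$$

for a fixed number $\Delta=O(\bar\sigma+\bar\Lambda)$ with $\Delta\ge\bar\Lambda$. We claim that

$$F_k/k\le\bar f_k:=\log\Gamma+2\Delta+2\Delta\sum_{j=k}^{k_1-1}\frac1j\qquad(k\le\min(k_1,n)).$$

This holds at the start. For $k=k_1\le n$ it follows from (4.5). Consider a step that increases $F_k$ with $k<k_1$.

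If $f_{k+1}\le\log\Gamma$, then (4.6) gives $F_k(V_+)/k\le\log\Gamma+2\Delta$. Otherwise $k<n$ and $f_{k+1}\ge F_k/k-\Delta$, so

$$\frac{F_k(V_+)}k\le\frac{F_{k+1}(V)}{k+1}+\frac\Delta{k+1}+\frac\Lambda k\le\bar f_k.$$

This proves the claim. In particular,

$$f_1\le\bar f_1=O\big(L+\bar\sigma(\bar\sigma+\bar\Lambda)\big).\tag{4.7}$$

*Step 3: closing the induction.* We choose $\bar\Lambda$ so that (4.7) at an iterate implies $\Lambda+\log\varphi\le\bar\Lambda$ for the step taken from it.

If $p\ge c_1L^{3/2}$ with $c_1\ge1$, take $\bar\Lambda=2\sqrt L$. Then $\bar\sigma\le2\sqrt L$. So (4.7) gives $f_1=O(L)$ and $\log z=O(L)$, with constants independent of $c_1$. For a large enough $c_1$ we get $\Lambda\le3(\log z)^2/p\le\sqrt L$. Also $\log\varphi\le\sqrt L$ for large $n$.

If $p<c_1L^{3/2}$, take $\bar\Lambda=p+\sqrt L$. Then (4.7) gives $f_1=O(L+\min(p,L)^2)$. Again $\log\varphi\le\sqrt L$, and $\Lambda\le p$ always holds.

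In both cases the result follows from $\Phi\le\Phi^++ne^{f_1}$. ∎

### 4.3. Iteration bound

The next result does not use monotonicity of $\Phi$.

**Proposition 4.3.** *Let $0<\theta<1$ and $\tau\ge1$. Suppose that there are $J$ outer iterations and that $\Phi\le\Phi_0$ after each update of $\mu$. Then the total number of inner iterations is*

$$O\big(p\,\Phi_0^{(p+1)/2p}J+F_n(V^0)\big).$$

*The second term vanishes if $X^0S^0=\mu^0I$.*

*Proof.* At every step $\Phi>1$, so $\delta\ge1/\sqrt2$ and $z\le7\delta$. By Lemma 3.2(ii), $\ell\ge r/(14p)$.

First consider the steps with $\delta_+\ge\delta/2$. By Lemmas 3.1 and 3.3, each decreases $\sqrt{\Phi^+}$ by at least $\ell/6$, and no step increases $\Phi^+$. Since $\delta_+^2\le p\Phi_0$, these steps have $1/r=O(\Phi_0^{1/2p})$. Thus the sum of $p\ell/r$ over them is $O(p\Phi_0^{(p+1)/2p}J)$. Up to constant factors, this sum bounds their number. It also bounds the total that they add to $F_n$, because $\Lambda\le p\kappa^2\lesssim p\ell/r$.

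For any other step, put $T=\sum_{v_i<1}h_i/v_i$. Lemma 3.2(v) gives $T\ge\sqrt3\kappa/2$. By (3.1) and Lemma 3.2(ii),

$$T\ge\frac\alpha2\sum_{v_i<1}|\psi'(v_i)|^{1+1/p}\ge\frac\alpha2\delta^{1+1/p}\gtrsim\frac1p.$$

So $F_n$ decreases by at least

$$p\log(1+T)-\Lambda\ge p\log\frac{1+T}{1+0.82\,T}\gtrsim1.$$

Updates of $\mu$ do not increase $F_n$, and $F_n\ge0$. This bounds the number of the remaining steps. ∎

## 5. WORST-CASE TEST PROBLEMS

**Theorem 5.1.** *There are constants $s_0$ and $c>0$ with the following property. Suppose that $s\ge s_0$, $p\le cL^{3/2}$, $\theta\le\theta_0$, $\varepsilon<n$, and that (1.2) holds. Then there are an SDO problem of order $n$ and an admissible starting point for which the first outer iteration contains an iterate with*

$$\Phi\ge\tau\exp\big(c\min(p,L)^2\big)\qquad\text{and}\qquad\lambda_{\min}(XS)\le e^{-c\sigma}\,\frac{X\bullet S}n.$$

We take $\mu^0=1/(1-\theta)$, so that $\mu=1$ in the first outer iteration. We construct the iterates first and the data afterwards.

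### 5.1. Realizing a sequence of iterates

Let $(X_k,S_k)$ be a finite sequence of positive definite pairs. Put $X_k'=X_{k+1}-X_k$ and $S_k'=S_{k+1}-S_k$, and define $\chi$ by $\chi(t^2)=-\psi'(t)/t$. With $P_k$ and $\alpha_k$ as in Section 2, suppose that

$$X_k'+P_kS_k'P_k=\alpha_k\,\chi(X_kS_k)X_k\quad\text{for all }k,\tag{5.1}$$

$$X_k'\bullet S_l'=0\quad\text{for all }k,l.\tag{5.2}$$

Choose the $A_i$ as a basis of the span of the $S_l'$. Put $b_i=A_i\bullet X_0$, $C=S_0$ and $y^0=0$. Equation (5.1) is the last equation of (2.1) in unscaled form, multiplied by $\alpha_k$. By uniqueness in (2.1), the sequence consists of consecutive default steps for this strictly feasible problem.

We use the following block coordinates, familiar from the Siegel upper half-space. For positive diagonal matrices $K,B$ and a symmetric matrix $U$, put

$$T_U=\begin{pmatrix}I&0\\U&I\end{pmatrix},\qquad X=T_U\begin{pmatrix}K&0\\0&B\end{pmatrix}T_U^T,\qquad S=T_U^{-T}\begin{pmatrix}B&0\\0&K\end{pmatrix}T_U^{-1}.$$

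Coordinate $i$ contributes the eigenvalue $\sqrt{K_iB_i}$ to $V$ twice. Let $e_i$ be the value of $2th(t)$ at this eigenvalue.

A *move* is a triple $(H,E,Z)$, with $H,E$ diagonal and $Z$ symmetric, such that:

- $B_iH_i+K_iE_i=e_i$ for every $i$;
- $Z^2$ is diagonal;
- $Z_{ij}\ne0$ only if $K_i=K_j=1$, $H_i=H_j=0$ and $B_i=B_j$.

The move replaces $(K,B,U)$ by $(K+H,\ B+E-Z^2,\ U+Z)$.

**Lemma 5.2.** *Every move satisfies (5.1). If $l\le k$ and $H_lZ_j=0$ for $l\le j<k$, then*

$$X_k'\bullet S_l'=X_l'\bullet S_k'=\operatorname{Tr}\big(H_kE_l+H_lE_k-2Z_kZ_l-2H_k(U_k-U_l)Z_l\big).\tag{5.3}$$

*Proof.* Equation (5.1) and the inner products are invariant under $(X,S)\mapsto(TXT^T,T^{-T}ST^{-1})$. We may therefore assume that $U=0$ before a given move. Its increments are then

$$X'=\begin{pmatrix}H&Z\\Z&E\end{pmatrix},\qquad S'=\begin{pmatrix}E&-Z\\-Z&H\end{pmatrix}.$$

Here $P=\operatorname{diag}(Q,Q^{-1})$, where $Q=(KB^{-1})^{1/2}$ commutes with $Z$. So $X'+PS'P$ is diagonal, with entries $e_i/B_i$ and $e_i/K_i$. This is (5.1).

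For (5.3), assume $U_l=0$ and write $U=U_k$. Then

$$X_k'=\begin{pmatrix}H_k&H_kU+Z_k\\UH_k+Z_k&UH_kU+UZ_k+Z_kU+E_k\end{pmatrix}.$$

Take the inner product with $S_l'$ and use $H_lU=UH_l=0$. The symmetry in $k$ and $l$ holds because $S=\mathcal JX\mathcal J^T$ with $\mathcal J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$. ∎

We also append a *padding block* $X=I$, $S=BI$ with scalar $B$, updated by $B\mapsto B+2\sqrt B\,h(\sqrt B)$. It satisfies (5.1) and contributes nothing to (5.2). The step size is always computed from all $n$ eigenvalues.

### 5.2. The construction

Put

$$\bar\gamma=\frac1{72(q+3)},\qquad\eta_*=\frac{\bar\gamma^2\sigma}{40p},\qquad N=\lfloor e^{p\eta_*/40}\rfloor.$$

We may assume $p\le L^{3/2}$, so that $p^{1/3}\le\sigma\le L$. If $s_0$ is large, then $p$, $n$ and $N$ are large, and

$$3p\le N\le n^{1/100},\qquad\eta_*\ge1/N,\qquad\log N\gtrsim\sigma.$$

The coordinates consist of $N+1$ *cups* and $N-1$ *auxiliary groups*. The cups are numbered $0,\dots,N$ and have two coordinates each. The groups are numbered $0,\dots,N-2$ and have $N^2$ coordinates each. The padding block, of order $n_0\ge0.9n$, brings the total order to $n$.

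**The starting point.** Take $K=I$ and $U=0$. Cup 0 has $B=w_0$ and the other cups have $B=\beta_0$, where

$$((1-\theta)w_0)^{(1-p)/2}=\tau/20,\qquad\beta_0=w_0/(1-\eta_*).$$

By (1.2),

$$\beta_0^{(1-p)/2}=\frac\tau{20}\big((1-\theta)(1-\eta_*)\big)^{(p-1)/2}\ge n^{0.55}.\tag{5.4}$$

The auxiliary coordinates and the padding have a common value $B\in[\mu^0,2\mu^0]$, chosen so that $X_0\bullet S_0=n\mu^0$. By Lemma 3.1, the proximity for $\mu^0$ is at most

$$\frac{4\tau}{20}\big(1+N(1-\eta_*)^{(p-1)/2}\big)+2(N+1)\le\tau.$$

So the starting point is admissible.

**The moves.** Before move $k$, where $0\le k\le N-2$, cup $k$ has $B=w_k$ and cups $k+1,\dots,N$ have a common value $B=\beta_k$. Put

$$d_k=-\tfrac12\log\beta_k,\qquad\gamma_k=\bar\gamma\min(1,d_k),\qquad\eta_k=\gamma_k^2/10,\qquad\nu_k=N-k-1.$$

By (5.4), $d_0\ge L/(2p)$, and so $\eta_0\ge\eta_*$. Move $k$ is defined as follows.

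1. $H_k$ equals $\gamma_k$ on cup $k$ and vanishes elsewhere. This determines $E_k$.
2. On cup $k+1$, $Z_k$ is $\sqrt{\eta_k\beta_k}\,I_2$.
3. On the $\nu_k$ cups $k+2,\dots,N$, $Z_k$ is $\sqrt{\eta_k\beta_k/(2\nu_k)}$ times a permutation matrix. For each such cup $i$, the permutation exchanges its first coordinate with the second coordinate of cup $N+k+2-i$.
4. On auxiliary group $j\le k$, $Z_k$ is $R_{kj}/(\sqrt2N)$ times the identity.

All other entries of $Z_k$ vanish. To define $R$, let $G=(G_{ij})_{0\le i,j\le k}$ be the symmetric matrix formed by the contributions of the cups to (5.3). Then $G=RR^T$ is its Cholesky factorization, with $R$ lower triangular. Earlier rows of $R$ do not change as $k$ grows.

The auxiliary groups contribute $-RR^T$ to (5.3). Hence (5.2) holds, provided that $G\succ0$ at every stage.

**Lemma 5.3.** *All $N-1$ moves are well defined, the iterates are positive definite, and*

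$$1-\frac{\eta_k}{2\nu_k}\le\frac{\beta_{k+1}}{\beta_k}\le1-\frac{\eta_k}{3\nu_k}.\tag{5.5}$$

*Proof.* We prove this by induction, together with the following statements about the state before move $k$.

(a) Cups $k,\dots,N$ have $K=1$, and $(1-\eta_k)\beta_k\le w_k\le(1-\eta_*/2)\beta_k$.

(b) Cups $0,\dots,k-1$ have $K\ge1$ and $\beta_k\le KB\le1$.

(c) The auxiliary coordinates and the padding have $1-\frac1{2N}\le B\le2\mu^0$.

These hold for $k=0$. By (5.5) for the earlier moves, $\beta_k\le\beta_0$ and $\eta_k\ge\eta_*$.

*Cup $k$ dominates the direction.* Put $v=\sqrt{w_k}$ and $u=v^{-p}\ge n^{0.55}$. By (3.1), $|\psi'(v)|\ge u/(3s)$. On every other cup, $|\psi'|$ is at most

$$\beta_k^{-p/2}\le ue^{-p\eta_*/4}\le uN^{-10}\le N^{-9}|\psi'(v)|.$$

By (c), $|\psi'|=O(1)$ at all remaining eigenvalues. Cup $k$ accounts for four eigenvalues, so $2\delta\le3|\psi'(v)|$.

It follows that $h(v)\ge\ell/3$ and $\sqrt u\le z\le8u$. Hence $r\ge v/2$ and $1-r\ge1-\sqrt v\ge\frac13\min(1,d_k)$. By Lemma 3.2(ii),

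$$e_i\ge\tfrac23\ell v\ge2\gamma_kw_k\quad\text{and}\quad E_i=e_i-\gamma_kw_k\ge\gamma_kw_k\qquad\text{on cup }k.\tag{5.6}$$

Since $\alpha|\psi'(v)|\le2\ell\le2\sqrt{\beta_k}$, we also have

$$0\le E_i\le e_i\le\alpha\beta_k^{(1-p)/2}\le2N^{-9}\beta_k\qquad\text{on all other cups.}\tag{5.7}$$

*The matrix $G$ is positive definite.* On the cups, different matrices $Z_j$ have no nonzero position in common. So $Z_jZ_l$ has zero diagonal there when $j\ne l$. Write $E_l[j]$ and $Z_l^2[j]$ for the diagonal values on cup $j$. For $j\le k$ and $l<j$, formula (5.3) gives

$$G_{jj}=4\gamma_jE_j[j]-6\eta_j\beta_j,\qquad G_{jl}=2\gamma_jE_l[j]+2\gamma_lE_j[l]-4\gamma_jZ_l^2[j].$$

Let $\hat G_{jl}=G_{jl}/(\gamma_j\gamma_l\sqrt{\beta_j\beta_l})$. By (a) and (5.6), $\hat G_{jj}\ge3$. By (5.5), $\beta_l/\beta_j\le(\nu_l/\nu_j)^{1/2}$.

By (5.7) and $\gamma_j,\gamma_l\ge1/N$, the first two terms of $G_{jl}$ contribute at most $8N^{-7}$ to $|\hat G_{jl}|$. The last term contributes at most $\bar\gamma$ if $j=l+1$, and at most $\bar\gamma\nu_l^{-3/4}\nu_j^{-1/4}$ if $j>l+1$.

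The triangular matrix with entries $x^{-3/4}y^{-1/4}$, for integers $1\le y<x$, has operator norm at most 4. This follows from Schur's test with weights $x^{-1/2}$, since

$$\sum_{y<x}x^{-3/4}y^{-3/4}\le4x^{-1/2},\qquad\sum_{x>y}x^{-5/4}y^{-1/4}\le4y^{-1/2}.$$

So the off-diagonal part of $\hat G$ has operator norm at most $10\bar\gamma+8N^{-6}<1$. Thus $G\succ0$, and move $k$ is defined.

*The statements persist.* Let $e'$ be the value of $e_i$ on cups $k+1,\dots,N$. Then

$$\beta_{k+1}=\beta_k+e'-\frac{\eta_k\beta_k}{2\nu_k},\qquad w_{k+1}=\beta_k+e'-\eta_k\beta_k.$$

With (5.7), these give (5.5) and (a).

The new product $KB$ on cup $k$ is $(1+\gamma_k)(w_k+E_k[k])$. It is at least $(1+\gamma_k)^2w_k\ge\beta_k$. By the arithmetic-geometric mean inequality, it is at most $(v+h(v))^2\le1$. On earlier cups $KB$ increases by $e_i$ and stays at most 1, by Lemma 3.2(iii). This proves (b).

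Finally, $G_{jj}\le4\bar\gamma\le1$. So the total of the entries of $Z^2$ subtracted so far from one auxiliary coordinate is at most $\operatorname{Tr}G/(2N^2)\le1/(2N)$. The terms $e_i$ move $B$ toward 1 without crossing it, and the same is true for the padding. This proves (c). ∎

### 5.3. The growth of the proximity

*Proof of Theorem 5.1.* We first check that the inner loop does not stop early. The padding eigenvalue starts at $1+\theta/2$ or above, and it changes by at most $2\ell/\sqrt{n_0}$ per step. By (1.2), $\theta\ge n^{-1/5}$, so this eigenvalue stays above $1+0.49\theta$. Hence

$$\Phi\ge0.45\,n\,(0.49\theta)^2>\tau$$

throughout, and the algorithm performs all our moves.

By (5.5), with $c_2=\bar\gamma^2/60$,

$$d_{k+1}\ge d_k+\frac{c_2\min(1,d_k)^2}{\nu_k},\qquad\sum_k\frac1{\nu_k}\ge\log N\gtrsim\sigma.$$

Let $d=d_{N-1}$. The last iterate has $e^{-d}$ as an eigenvalue of $V$.

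If $p\le L$, then $d_0\ge1/2$ and $\sigma=p$, so $d-d_0\gtrsim p$. By (5.4),

$$(p-1)d\ge\log\tau-O(p)+\Omega(p^2).$$

Now let $L<p\le cL^{3/2}$, so that $\sigma=L^2/p$. While $d_k\le1$, we have

$$\frac1{d_{k+1}}\le\frac1{d_k}-\frac{c_2}{2\nu_k}.$$

Since $1/d_0\le2p/L$, these steps contribute at most $4p/(c_2L)$ to $\sum1/\nu_k$. If $c$ is small, this is at most $\frac12\log N$. The remaining steps give $d\ge\frac12c_2\log N\gtrsim L^2/p$. Hence $(p-1)d\gtrsim L^2$.

In both cases, (3.2) gives the bound on $\Phi$ after $c$ is decreased and $s_0$ increased. The eigenvalue bound follows from $d\gtrsim\sigma$ and $X\bullet S\ge0.9n$. ∎

**Remark 5.4.** Multiplying the step size (2.2) by a fixed $\omega\in(0,1)$ does not remove the effect. The same proof applies with $\bar\gamma$ replaced by $\omega\bar\gamma$, and the constants then also depend on $\omega$.

When $\tau\le\theta^2n/10$, the first update from a central point already gives $\Phi>\tau$. Combining this with Theorems 4.2 and 5.1 yields the estimate stated in the introduction, and in particular the following cases.

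**Corollary 5.5.** *Fix $q>1$ and let $n$ be large.*

(i) *Let $\theta=1/2$, $\tau=n/40$ and $sq\le\log n$. Then $\log\Phi^*=\Theta(\log n+s^2)$. For $s=\lceil(\log n)/(2q)\rceil$ we have $\Phi^*=n^{\Theta(\log n)}$, and some run has an iterate with $\lambda_{\min}(XS)\le n^{-\Omega(1)}X\bullet S/n$.*

(ii) *Let $\theta=L^{-1/2}$ and $\tau=n/(10L)$. There are constants $c,c_1>0$ such that*

$$\log\Phi^*=\begin{cases}\Theta(L+p^2),&p\le L,\\ \Theta(L^2),&L\le p\le cL^{3/2},\\ \Theta(L),&c_1L^{3/2}\le p\le n.\end{cases}$$

## 6. CONCLUSION

For fixed $q$ and large $s$, the default step of [11] need not decrease the proximity. In the large-update setting of Corollary 5.5(i), the bound $\Phi=O(n)$ has to be replaced by $\exp(\Theta(\log n+s^2))$. So the worst-case proximity is polynomial there exactly when $s=O(\sqrt{\log n})$. At the choice of $s$ that minimizes the iteration bound, no fixed wide neighborhood contains all the iterates.

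Three questions remain open. Our examples start off the central path, and we do not know whether a central start allows the same growth. They use new off-diagonal entries at every step, so they say nothing about linear optimization. Finally, we have not removed the term $F_n(V^0)$ from Proposition 4.3 for general admissible starting points.
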